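# A Short Proof of Strong Convergence for the Modified Mann Subgradient-like Extragradient Rules

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Shehu and Yao proposed line-search extragradient rules in a real Hilbert space for finding a solution of a pseudo-monotone variational inequality that is also fixed by finitely many nonexpansive mappings and by an asymptotically nonexpansive mapping $T$. Under their standing assumptions on the mappings and parameters, we give a short, self-contained proof of strong convergence. It uses one energy inequality and one choice of indices, and it does not need their additional hypothesis $T^nu_n-T^{n+1}u_n\to0$ on the iterates. As in their proof, the operator of the variational inequality is continuous and pseudo-monotone on the whole space. An example shows that it is not enough to require these properties on the feasible set.

**Keywords:** extragradient rule; pseudo-monotone variational inequality; common fixed point; asymptotically nonexpansive mapping; cyclic control

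**MSC:** 47H09; 47J20; 47J25; 65K15

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. A mapping $T:C\to C$ is *asymptotically nonexpansive* if there are numbers $\psi_n\ge0$ with $\psi_n\to0$ and

$$\|T^nx-T^ny\|\le(1+\psi_n)\|x-y\|\quad\forall n\ge1,\ x,y\in C. \tag{1}$$

The case $\psi_n\equiv0$ gives the nonexpansive mappings. For a continuous $A:H\to H$, the variational inequality problem (VIP) asks for a point of

$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\}.$$

The classical method for a monotone Lipschitz operator is Korpelevich's extragradient iteration [1],

$$y_n=P_C(x_n-\zeta Ax_n),\qquad x_{n+1}=P_C(x_n-\zeta Ay_n). \tag{2}$$

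Censor et al. [2] replaced its second projection by a projection onto a half-space. Reich et al. [3] combined a line search with a viscosity step to obtain strong convergence for pseudo-monotone, uniformly continuous operators. Ceng, Yao and Shehu [4] added fixed point constraints, given by an asymptotically nonexpansive mapping $T$ and by nonexpansive mappings $T_1,\dots,T_N$ used cyclically. Ceng, Shehu and Yao [5] then introduced Algorithm 1 below. Their main result, Theorem 1 of [5], asserts that its iterates $u_n$ converge strongly under the assumptions listed in Section 3, provided that

$$T^nu_n-T^{n+1}u_n\to0. \tag{3}$$

The proof in [5], which is the only one known to us, derives three estimates for $\Gamma_n=\|u_n-u^*\|^2$, where $u^*$ is the expected limit. Following Maingé [6], it then treats two cases, according to whether $\{\Gamma_n\}$ is eventually nonincreasing. The lemmas of Saejung and Yotkaew [7] and of He and Yang [8] package this case distinction, but they provide small residuals only at selected indices. A cyclic method needs small residuals at $N$ consecutive indices. Such blocks are used in Theorem 2.17 of [9] and in [10], under regularity conditions that force the distance to the constraint set to vanish; see also [11,12] for related selection methods. No such condition is assumed here.

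Our proof selects indices along which $\Gamma_{n+1}$ tends to $\limsup_n\Gamma_n$. Since $\Gamma_n$ can rise only by $o(1)$ in one step, the preceding terms tend to the same limit, and so the preceding residuals vanish. This removes the case distinction, handles the cyclic family, and makes (3) unnecessary.

Section 2 contains the elementary tools, with proofs. Section 3 proves the convergence theorems. Section 4, on which those proofs do not depend, gives an application and examines the assumptions on $A$.

## 2. Preliminaries

A mapping $A$ is *pseudo-monotone* on a set if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y$ in that set. For $x,y\in H$, $s\in[0,1]$, a closed convex set $D$ and $p\in D$, we have:

(a) $\langle x-P_Dx,p-P_Dx\rangle\le0$, and these inequalities characterize $P_Dx$ in $D$;

(b) $\|P_Dx-p\|^2+\|x-P_Dx\|^2\le\|x-p\|^2$;

(c) $\|(1-s)x+sy\|^2=(1-s)\|x\|^2+s\|y\|^2-s(1-s)\|x-y\|^2$;

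(d) $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$.

The first two lemmas are classical.

**Lemma 1** (see [13,14]). *Let $T:C\to C$ satisfy (1). Then $\mathrm{Fix}(T)$ is closed and convex. If $x_k\in C$, $x_k\rightharpoonup z$ and $x_k-Tx_k\to0$, then $Tz=z$.*

**Proof.** Since $T$ is Lipschitz, $\mathrm{Fix}(T)$ is closed, and $T^mz\to z$ implies $Tz=z$. If $z=(1-s)p+sq$ with $p,q\in\mathrm{Fix}(T)$ and $s\in[0,1]$, then (c) gives

$$\|T^mz-z\|^2\le\psi_m(2+\psi_m)s(1-s)\|p-q\|^2\to0.$$

This proves convexity. In the last assertion, $x_k-T^mx_k\to0$ for each fixed $m$. With $R=\limsup_k\|x_k-z\|^2$, weak convergence gives

$$R+\|z-T^mz\|^2=\limsup_k\|x_k-T^mz\|^2\le(1+\psi_m)^2R,$$

so again $T^mz\to z$. □

**Lemma 2** (cf. [15]). *Let $A$ be both pseudo-monotone and uniformly continuous on $C$. Then $A$ is bounded on bounded subsets of $C$, and $\mathrm{VI}(C,A)$ equals the closed convex set $\{z\in C:\langle Ax,x-z\rangle\ge0\ \forall x\in C\}$.*

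**Proof.** Subdividing segments of $C$ gives $\|Ax-Ay\|\le1+M\|x-y\|$ for some constant $M$. Pseudo-monotonicity shows that $\mathrm{VI}(C,A)$ lies in the stated set. For the converse, test at $z+s(x-z)$, divide by $s$, and let $s\downarrow0$. □

The next lemma makes the choice of indices. Going back to the last index of a given kind is Maingé's device [6]. Here it is combined with a tolerance $\varepsilon_n$ and aimed at the upper limit.

**Lemma 3.** *Let $\Gamma_n,d_n,\varepsilon_n\ge0$ satisfy*

$$L:=\limsup_n\Gamma_n<\infty,\qquad \sum_n\varepsilon_n=\infty,\qquad \Gamma_{n+1}+d_n\le\Gamma_n+o(1).$$

*Then there is an infinite set $J$ of indices such that $\Gamma_n-\Gamma_{n+1}\le\varepsilon_n$ for $n\in J$ and, as $n\to\infty$ in $J$,*

$$\Gamma_n\to L\quad\text{and}\quad d_{n-j}\to0\ \text{ for every fixed }j\ge0.$$

**Proof.** The set $K=\{n:\Gamma_n-\Gamma_{n+1}\le\varepsilon_n\}$ is infinite, since otherwise $\Gamma_n\to-\infty$. The sequence decreases at every step outside $K$. Hence $\Gamma_m\le\Gamma_{n+1}$ whenever $n$ is the last element of $K$ before $m$. It follows that $\Gamma_{n+1}\to L$ along some infinite $J\subset K$.

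Whenever $\Gamma_{m+1}\to L$ along a subsequence, the inequalities

$$\Gamma_{m+1}\le\Gamma_{m+1}+d_m\le\Gamma_m+o(1)\le L+o(1)$$

give $d_m\to0$ and $\Gamma_m\to L$ along it. Apply this successively to $m=n,n-1,n-2,\dots$ with $n\in J$. □

## 3. Our Contributions

We work under the standing assumptions of [5].

- $T:C\to C$ satisfies (1), and $T_1,\dots,T_N:C\to C$ are nonexpansive. We set $T_{n+N}=T_n$ for $n\ge1$.
- $A:H\to H$ is continuous and pseudo-monotone. It is uniformly continuous on $C$, and $\|Az\|\le\liminf_n\|Ax_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup z$.
- $f:C\to C$ is a contraction with constant $\varrho\in[0,1)$.
- $\Omega:=\mathrm{Fix}(T)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)$ is nonempty.

The parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\sigma_n\in[0,1]$ satisfy:

(i) $\alpha_n+\beta_n+\gamma_n=1$ and $\sum_n\alpha_n=\infty$;

(ii) $\alpha_n\to0$ and $\psi_n/\alpha_n\to0$;

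(iii) $\liminf_n\gamma_n(1-\gamma_n)>0$ and $\liminf_n\sigma_n(1-\sigma_n)>0$.

In [5], continuity of $A$ on $H$ is part of the formulation of the VIP. The proof of Lemma 9 there uses both continuity and pseudo-monotonicity at points that may lie outside $C$, so both are understood on $H$. Section 4 shows that the theorem is false if either is required only on $C$.

---

**Algorithm 1** (Algorithm 3 of [5]). **Initialization:** Choose $\mu>0$, $l\in(0,1)$, $\lambda\in(0,1/\mu)$ and $u_1\in C$.

**Step 1.** Put $w_n=(1-\sigma_n)u_n+\sigma_nT^nu_n$, $\ y_n=P_C(w_n-\lambda Aw_n)$ and $r_n=w_n-y_n$.

**Step 2.** Put $t_n=w_n-\zeta_nr_n$, where $\zeta_n$ is the largest $\zeta\in\{1,l,l^2,\dots\}$ with

$$\langle Aw_n-A(w_n-\zeta r_n),r_n\rangle\le\tfrac\mu2\|r_n\|^2. \tag{4}$$

**Step 3.** With $h_n(x)=\langle At_n,x-w_n\rangle+\frac{\zeta_n}{2\lambda}\|r_n\|^2$ and $D_n=\{x\in C:h_n(x)\le0\}$, put

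$$z_n=P_{D_n}w_n,\qquad u_{n+1}=\alpha_nf(u_n)+\beta_nu_n+\gamma_nT_nz_n. \tag{5}$$

---

The following lemma condenses the line-search analysis of [3,5]. The perturbation of the test point at the end of its proof is the one used by Vuong [16].

**Lemma 4.** *Algorithm 1 is well defined, and $\mathrm{VI}(C,A)\subset D_n$ for all $n$. If $w_n\rightharpoonup z$ and $w_n-z_n\to0$ along a subsequence, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** Let $u_n\in C$. Then $w_n$ and all trial points in (4) lie in $C$. If $r_n=0$, the step $\zeta=1$ is accepted. Otherwise (4) holds for small $\zeta$ by continuity. By (a),

$$\lambda\langle Aw_n,x-y_n\rangle\ge\langle r_n,x-y_n\rangle\quad\forall x\in C. \tag{6}$$

Taking $x=w_n$ and using (4), we get

$$\langle At_n,r_n\rangle\ge\Big(\frac1\lambda-\frac\mu2\Big)\|r_n\|^2\ge\frac1{2\lambda}\|r_n\|^2,$$

so $h_n(t_n)\le0$. For $p\in\mathrm{VI}(C,A)$, Lemma 2 now gives $h_n(p)=h_n(t_n)+\langle At_n,p-t_n\rangle\le0$. Thus the closed convex set $D_n$ contains $\mathrm{VI}(C,A)\neq\emptyset$, and $u_{n+1}\in C$ is defined.

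Now take limits along the given subsequence. By Lemma 2, $Aw_n$, $y_n$, $t_n$ and $At_n$ are bounded along it. Since $h_n(z_n)\le0$,

$$\|\zeta_nr_n\|^2\le\zeta_n\|r_n\|^2\le2\lambda\langle At_n,w_n-z_n\rangle\to0.$$

For each $n$, either $\zeta_n=1$, or the step $\zeta_n/l$ was rejected in (4), in which case

$$\tfrac\mu2\|r_n\|\le\|Aw_n-A(w_n-\zeta_nr_n/l)\|.$$

Uniform continuity therefore gives $r_n\to0$.

Note that $z\in C$. If $Az=0$, we are done. Otherwise $\liminf\|Aw_n\|>0$. Fix $x\in C$. By (6),

$$\langle Aw_n,x-w_n\rangle\ge e_n:=\lambda^{-1}\langle r_n,x-y_n\rangle-\langle Aw_n,r_n\rangle\to0.$$

The points $x_n=x-e_nAw_n/\|Aw_n\|^2$, defined for large $n$, tend to $x$ and satisfy $\langle Aw_n,x_n-w_n\rangle\ge0$. Pseudo-monotonicity gives $\langle Ax_n,x_n-w_n\rangle\ge0$, and in the limit $\langle Ax,x-z\rangle\ge0$. By Lemma 2, $z\in\mathrm{VI}(C,A)$. □

**Theorem 1.** *Under the standing assumptions and (i)–(iii), the sequence $\{u_n\}$ of Algorithm 1 converges strongly to the unique $u^*\in\Omega$ satisfying*

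$$\langle(I-f)u^*,p-u^*\rangle\ge0\quad\forall p\in\Omega. \tag{7}$$

**Proof.** By Lemmas 1 and 2, $\Omega$ is closed and convex. By (a), condition (7) says that $u^*$ is a fixed point of the contraction $P_\Omega f$, so $u^*$ exists and is unique. Put $\Gamma_n=\|u_n-u^*\|^2$ and $L=\limsup_n\Gamma_n$.

**Step 1. The energy inequality.** Since $u^*\in D_n$, (b) and (c) give

$$\|T_nz_n-u^*\|^2+\|w_n-z_n\|^2\le\|w_n-u^*\|^2\le(1+\psi_n)^2\Gamma_n-\sigma_n(1-\sigma_n)\|u_n-T^nu_n\|^2. \tag{8}$$

Let $\kappa=(1-\varrho)/2$. For large $n$ we have $\psi_n\le\kappa\alpha_n$, and then (5) and (8) yield

$$\|u_{n+1}-u^*\|\le(1-\kappa\alpha_n)\|u_n-u^*\|+\alpha_n\|f(u^*)-u^*\|\le\max\Big\{\|u_n-u^*\|,\frac{\|f(u^*)-u^*\|}{\kappa}\Big\}.$$

So $\{u_n\}$ is bounded. Write

$$u_{n+1}-u^*=\big[(1-\gamma_n)(u_n-u^*)+\gamma_n(T_nz_n-u^*)\big]+\alpha_n(f(u_n)-u_n).$$

Apply (d) to this sum, and then (c) and (8) to the bracket. The result is

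$$\Gamma_{n+1}+d_n+2\alpha_n\langle u_n-f(u_n),u_{n+1}-u^*\rangle\le(1+\psi_n)^2\Gamma_n=\Gamma_n+o(\alpha_n), \tag{9}$$

where

$$d_n=\gamma_n\Big[\sigma_n(1-\sigma_n)\|u_n-T^nu_n\|^2+\|w_n-z_n\|^2+(1-\gamma_n)\|u_n-T_nz_n\|^2\Big].$$

**Step 2. A weak cluster point in $\Omega$.** Fix $\delta>0$. By (9), Lemma 3 applies with $\varepsilon_n=\delta\alpha_n$. Shrink the resulting set $J$ so that $u_n\rightharpoonup z$ along $J$. From now on, all limits are taken as $n\to\infty$ in $J$.

Fix $j\ge0$ and write $m=n-j$. By (iii), $d_m\to0$ gives

$$u_m-T^mu_m\to0,\qquad w_m-z_m\to0,\qquad u_m-T_mz_m\to0.$$

The definitions of $w_m$ and $u_{m+1}$ then give $w_m-u_m\to0$ and $u_{m+1}-u_m\to0$. As this holds for every $j$, we have $u_m-u_n\to0$, and hence $z_m-u_n\to0$. The mappings $T^m$ and $T_m$ have a common Lipschitz constant, so

$$u_n-T^{n-j}u_n\to0\quad\text{and}\quad u_n-T_{n-j}u_n\to0\qquad\text{for every fixed }j\ge0. \tag{10}$$

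Each $T_i$ occurs among $T_n,\dots,T_{n-N+1}$, so $u_n-T_iu_n\to0$ for $i=1,\dots,N$. Moreover,

$$\|u_n-Tu_n\|\le\|u_n-T^nu_n\|+(1+\psi_1)\|T^{n-1}u_n-u_n\|\to0. \tag{11}$$

By Lemma 1, $z$ is fixed by $T,T_1,\dots,T_N$. Since $w_n\rightharpoonup z$ and $w_n-z_n\to0$, Lemma 4 gives $z\in\Omega$.

**Step 3. The upper limit is zero.** On $J$ we have $\Gamma_n-\Gamma_{n+1}\le\delta\alpha_n$ and $u_{n+1}-u_n\to0$. Dividing (9) by $2\alpha_n$ and using that $f$ is a contraction, we obtain

$$\frac\delta2+o(1)\ge\langle u_n-f(u_n),u_n-u^*\rangle\ge(1-\varrho)\Gamma_n+\langle u^*-f(u^*),u_n-u^*\rangle.$$

Here $\Gamma_n\to L$, and the last term tends to $\langle u^*-f(u^*),z-u^*\rangle$, which is nonnegative by (7). Hence $(1-\varrho)L\le\delta/2$. Since $\delta>0$ was arbitrary, $L=0$. □

The same proof covers the rules in Theorems 2–4 of [5].

**Theorem 2.** *Under the same assumptions, the conclusion of Theorem 1 remains true after either or both of the following changes to Algorithm 1:*

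1. *the term $\beta_nu_n$ in (5) is replaced by $\beta_nw_n$;*
2. *$T$ is nonexpansive, and $T^nu_n$ is replaced by $Tu_n$.*

**Proof.** Lemma 4 is unaffected by either change. Under the first change, (8) gives the same bound on $\{u_n\}$, and

$$u_{n+1}=(1-\gamma_n)w_n+\gamma_nT_nz_n+\alpha_n(f(u_n)-w_n).$$

So (9) holds with $w_n-f(u_n)$ in place of $u_n-f(u_n)$, and with $w_n-T_nz_n$ in place of $u_n-T_nz_n$ in $d_n$. Since $d_m\to0$ still forces $w_m-u_m\to0$, these replacements do not affect Steps 2 and 3.

Under the second change, take $\psi_n=0$ and replace every power of $T$ in the proof by $T$. Then (10) gives $u_n-Tu_n\to0$ directly, and (11) is not needed. □

**Remark 1.** *The argument compares with that of [5] as follows.*

(i) Inequality (9) replaces the three estimates in Steps 2–4 of the proof of Theorem 1 in [5]. Lemma 3 replaces the recursive convergence lemma, Maingé's lemma and the two cases. The error bound for $\mathrm{dist}(w_n,D_n)$ is not needed, because $h_n(z_n)\le0$ suffices.

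(ii) Lemma 9 of [5] uses residuals at consecutive indices to reach every $T_i$. In Case 2 of the proof there, residuals are estimated only at Maingé's indices, so a further argument is required when $N\ge2$. Lemma 3 supplies the estimates at neighboring indices.

(iii) Hypothesis (3) is not used. Inequality (11) is the familiar passage from two consecutive powers of $T$ to $T$ itself (cf. Schu [17]). It is available because (10) holds for both $j=0$ and $j=1$.

## 4. Applications

We first illustrate the removal of (3). Let $H=\mathbb R$, $C=[-3,3]$, $Au=u/(1+u^2)$, $Tu=-u$, $N=1$ and $T_1u=\sin u$. The operator $A$ is Lipschitz, and it is pseudo-monotone because it is a positive function times the identity. Also $\Omega=\{0\}$. Here $|T^nu_n-T^{n+1}u_n|=2|u_n|$, so checking (3) is the same as proving convergence. Theorem 1 gives $u_n\to0$ for every contraction $f:C\to C$ and all admissible parameters.

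We next show that the assumptions on $A$ cannot be confined to $C$. We use the Kirszbraun–Valentine theorem [18]: a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

**Proposition 1.** *There are data with $T=I$ and $N=1$ that satisfy all assumptions of Section 3, except that $A$ is pseudo-monotone only on $C$, for which Algorithm 1 does not converge strongly. Since $T=I$, condition (3) holds as well.*

**Proof.** We construct a trajectory first, and then an operator that produces it.

**Step 1. A nonexpansive mapping.** Regard $E=\mathbb C\times L^2(\mathbb R)$ as a real Hilbert space. Let $g_k$ be the indicator function of $[k/32,k/32+1]$. Then $\|g_k\|=1$, $g_k\rightharpoonup0$, $\|g_{k+1}-g_k\|=1/4$ and $\|g_k-g_m\|^2\le2$. Put

$$\theta_k=2^{-k},\qquad a_k=\frac{\theta_k^2}{400},\qquad c_k=\frac12\Big(1+\frac1{1+\mathrm i\theta_k}\Big),\qquad R_k(\xi,v)=(c_k\xi,v),$$

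$$q=(100,0),\qquad b_k=(1,g_k),\qquad s_k=b_k+2a_k(b_k-q).$$

Each $R_k$ is linear and nonexpansive. Direct expansion gives, uniformly in $m>k$,

$$\begin{aligned}
\|s_k\|^2&=2-\tfrac{49}{50}\theta_k^2+O(\theta_k^4),&\quad \|s_k-s_m\|^2&\le\|g_k-g_m\|^2+\tfrac1{50}\theta_k^2+O(\theta_k^4),\\
\|R_kb_k\|^2&=2-\tfrac34\theta_k^2+O(\theta_k^4),& \|R_kb_k-R_mb_m\|^2&\ge\|g_k-g_m\|^2+\tfrac1{16}\theta_k^2-O(\theta_k^4).
\end{aligned}$$

So for some $k_0\ge1$, the assignments $S0=0$ and $SR_kb_k=s_k$ for $k\ge k_0$ are nonexpansive. Extend them to a nonexpansive mapping $S:E\to E$.

**Step 2. The trajectory.** For $k\ge k_0$, the mapping

$$\Phi_kx=a_kq+(\tfrac12-a_k)x+\tfrac12SR_kx$$

is a contraction with constant $1-a_k$. It fixes $b_k$ and maps the ball $\{\|x\|\le100\}$ into itself. Starting from $x_1=b_{k_0}$, apply $\Phi_k$ exactly $1/a_k$ times, for $k=k_0,k_0+1,\dots$ in turn. Write $x_{n+1}=\Phi_{k(n)}x_n$ and $x_n=(\xi_n,v_n)$.

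Since $(1-a_k)^{1/a_k}<1/2$, induction shows that the block with index $k$ stays within $1/2$ of $b_k$ and ends within $1/4$ of it. Thus $\xi_n\ne0$ and $\langle v_n,g_{k(n)}\rangle\ge1/2$. As $g_k\rightharpoonup0$, the sequence $\{v_n\}$ has no strongly convergent subsequence.

**Step 3. The data.** Take $\alpha_n=a_{k(n)}$, $\beta_n=\frac12-\alpha_n$, $\gamma_n=\sigma_n=\mu=l=\frac12$, $\lambda=1$ and $\psi_n=0$. Then (i)–(iii) hold. The numbers $\tau_n=\prod_{m<n}(1-\alpha_m)$ decrease strictly from $1$ to $0$. Define a continuous function $\Theta$ on $[0,1]$ by $\Theta(0)=0$, $\Theta(\tau_n)=\theta_{k(n)}$ and linear interpolation.

By Step 2, the set $Z=\{(v_n,\tau_n):n\ge1\}$ is closed, and it contains no point with $\tau=0$. Hence

$$G(v,\tau)=\min\{1,\ \Theta(\tau)+\mathrm{dist}((v,\tau),Z)\}$$

is positive and uniformly continuous on $L^2(\mathbb R)\times[0,1]$, with $G(v_n,\tau_n)=\theta_{k(n)}$.

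Let $H=E\times\mathbb R^2$ and $C=\{x\in E:\|x\|\le200\}\times[0,1]\times\{0\}$. On $C$, set $T_1(x,\tau,0)=(Sx,\tau,0)$, $f\equiv(q,0,0)$ and

$$A(\xi,v,\tau,0)=\Big(\mathrm iG(v,\tau)\xi,\ 0,\ 0,\ \sqrt{200^2-G(v,\tau)^2|\xi|^2}\Big).$$

Extend $A$ to $H$ as $A\circ P_C$. Then $A$ is uniformly continuous, $\|Au\|$ is constant, and $0\in\Omega$. For $u,u'\in C$, both $\langle Au,u'-u\rangle$ and $\langle Au',u'-u\rangle$ are positive multiples of $\langle\mathrm i\xi,\xi'\rangle$. So $A$ is pseudo-monotone on $C$.

**Step 4. The iterates.** Start from $u_1=(x_1,1,0)$. Suppose that $u_n=(x_n,\tau_n,0)$, and put $k=k(n)$. Then $w_n=u_n$ and $y_n=((1-\mathrm i\theta_k)\xi_n,v_n,\tau_n,0)$. The left side of (4) vanishes at $\zeta=1$, so $t_n=y_n$. The set $D_n$ therefore consists of the points of $C$ whose first coordinate satisfies

$$\langle\mathrm i\theta_k(1-\mathrm i\theta_k)\xi_n,\ \xi-\xi_n\rangle+\tfrac12\theta_k^2|\xi_n|^2\le0.$$

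The projection of $\xi_n$ onto this half-plane is $c_k\xi_n$. Since $(R_kx_n,\tau_n,0)$ belongs to $C$, it equals $z_n$. Now (5) gives $u_{n+1}=(x_{n+1},\tau_{n+1},0)$. By induction and Step 2, $\{u_n\}$ does not converge strongly. □

**Remark 2.** Continuity cannot be confined to $C$ either. The iterates above depend only on the values of $A$ on $C$. Extend $G$ to any positive function on $L^2(\mathbb R)\times\mathbb R$. Outside $C$, redefine $A(\xi,v,\tau,s)$ as $(\mathrm iG(v,\tau)\xi,0,0,0)$ for $s\le0$ and as $(0,0,0,1)$ for $s>0$.

On $\{s\le0\}$ the mapping $A/G$ is monotone. If $u'$ has last coordinate $s'>0$, then $\langle Au',u'-u\rangle=s'-s$. These two facts show that the new $A$ is pseudo-monotone on all of $H$. It satisfies every assumption except continuity on $H$, and strong convergence still fails.
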